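# Nonignorable nonresponse in detail items with a known total in survey sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveys often hold a reliable total for every unit, while the detail items that add up to it are partly blank. Nearest neighbor ratio imputation fills the blanks under a missing at random assumption. In this article, the chance that a detail is reported may depend on its own value through an unknown function, and this is allowed for all details at once. We show that the known total identifies the population total of every detail. No external instrument, completeness condition or parametric model is needed, and no record has to report more than two details. Within an imputation class with $T$ details and effective sample size $\nu$, the minimax $\ell_1$ error of the estimated shares has exact order $\min(1,T/\sqrt{\nu})$. It is attained by constrained least squares, uniformly over finite populations, although the response probabilities may be estimable only at a logarithmic rate. We also give confidence intervals that allow non-negligible sampling fractions. If response may depend on even one further detail, the required sample size becomes exponential in $T$.

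*Keywords:* Compositional data, Item nonresponse, Minimax rate, Missing not at random, Self-censoring.

## 1 Introduction

Business surveys commonly collect a total, such as annual expenses, together with its breakdown into detail items. The total can usually be checked against administrative records or recovered from them. The details cannot, and they are often left blank.

Gao, Thompson, Yang and Kim (2022) study nearest neighbor ratio imputation (NNRI) for such data. A unit whose details are incomplete receives the proportions of a complete unit of similar size, and the details it did report are discarded. Their theory assumes that response is ignorable given the total, and they name non-random response as a subject for further study. The concern is a natural one. A firm that spends little on software may keep no separate account for it, so the blank depends on the value that is missing. Complete donors are then unrepresentative at every sample size.

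This paper is about whether the detail totals can still be estimated in that case, and how accurately. Dependence of response on an item's own value is called self-censoring, and in general it destroys identification. We show that the accounting identity restores identification, and that the discarded partial reports carry the necessary information.

One use of the identity is familiar: a single blank can be filled by subtraction (van der Loo and de Jonge, 2011). This is of little help for long lists. With 40 details, each independently blank with probability 0.2, fewer than two records in a thousand have at most one blank. Our method does not rely on such records.

Nonignorable nonresponse is usually handled through a fully observed instrument, or shadow variable (D'Haultfœuille, 2010; Wang, Shao and Kim, 2014). Nonparametric identification then typically rests on a completeness condition, as in the recent survey work of Lee, Morikawa and Kim (2026). Building on Severini and Tripathi (2012), Li, Miao and Tchetgen Tchetgen (2023) estimate a mean without completeness by assuming that a certain integral equation has a smooth solution, called a representer.

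The closest work to ours is Li, Miao, Shpitser and Tchetgen Tchetgen (2023), who let all items be self-censored. They require complete records with positive probability and a completeness condition, and their estimators use parametric models for the selection odds. A sum constraint would verify their completeness condition, but would not remove the other two requirements. Linear or Gaussian outcome models have been exploited by Brown (1990), Mohan, Thoemmes and Pearl (2018), Sportisse, Boyer and Josse (2020) and Bhattacharyya et al. (2025), the last using only pairs of observed coordinates.

We show that the total supplies an explicit representer, whatever the joint distribution of the details. Our main result is the resulting minimax rate (Theorems 3 and 5). The table gives the number of records needed to estimate the vector of shares to a fixed small $\ell_1$ error within an imputation class.

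| Response to a detail depends on | Records needed |
|---|---|
| none of the details | order $T$ suffices |
| its own share | exact order $T^2$ (Theorems 3 and 5) |
| its own share and one other share | exponential in $T$ (Theorem 6) |
| its own value, with the total unobserved | no number suffices |

Section 2 introduces the response model and establishes identification. Section 3 constructs the estimators and confidence intervals. Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in the Supporting Information.

## 2 Basic Setup

### 2.1 Notation and assumptions

Unit $i$ has nonnegative details $y_i=(y_{i1},\ldots,y_{iT})$ with $T\ge2$, total $x_i=\sum_t y_{it}>0$, and shares $R_i=y_i/x_i$. Let $\delta_{it}=1$ if $y_{it}$ is reported and $\delta_{it}=0$ otherwise. The observed record consists of $x_i$, $\delta_i$ and the reported details. Until Section 3.2, the units are drawn from a superpopulation, and we write $m_t(x)=E(R_t\mid x)$.

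**Assumption 1 (Self-censoring of order $k$).** *For some $2\le k\le T$, there are positive functions $\pi_t$ and $\rho_A$, with $\rho_{\{t\}}=1$, such that for every set $A$ of at most $k$ details,*
$$
P(\delta_t=1\text{ for all }t\in A\mid x,R)=\rho_A(x)\prod_{t\in A}\pi_t(x,R_t). \tag{1}
$$

All these functions are unknown, and we write $\rho_{st}$ for $\rho_{\{s,t\}}$. Our estimators use only $k=2$. The total may affect response freely, so it is not an instrument in the usual sense. The restriction is that one detail's share does not affect the reporting of another, given the total and the latter's own share, and that the dependence factors $\rho_A$ are free of the shares.

**Example 1.** Let $\delta_t=\eta_t\zeta_t$. The binary vector $\eta$ describes skipping. It has an arbitrary joint law given $x$, is independent of $R$ given $x$, and covers each pair of details with positive probability. Given $(x,R,\eta)$, the $\zeta_t$ are independent Bernoulli variables with positive success probabilities $p_t(x,R_t)$. Then Assumption 1 holds with $k=2$.

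Taking $\eta_1=\cdots=\eta_T$ and $p_t=1$ gives the response model of Gao et al. (2022). Taking $\eta_t\equiv1$ gives independent self-censoring. Taking $\eta$ to mark a random pair gives a survey in which no unit reports more than two details.

Without the total, self-censoring cannot be corrected. Suppose that the pairs $(y_t,\delta_t)$ are independent across $t$. Tilt the law of $y_1$ by a density $g\ge\pi_1$ and replace $\pi_1$ by $\pi_1/g$. The law of the reported data is unchanged, while $E(y_1)$ generally changes.

### 2.2 Identification from the total

Fix a target detail $t$. For numbers $c_1,\ldots,c_T$ that sum to one and may depend on $x$, define
$$
h^*_s(x,r)=\frac{r-c_s}{\rho_{st}(x)\,\pi_s(x,r)},\qquad s\ne t. \tag{2}
$$

**Lemma 1.** *Under Assumption 1,*
$$
E\Big\{R_t+\sum_{s\ne t}\delta_s h^*_s(x,R_s)\;\Big|\;x,R,\delta_t=1\Big\}=c_t, \tag{3}
$$
$$
E\big[\delta_s\{\delta_t/\pi_t(x,R_t)-\rho_{st}(x)\}\mid x,R\big]=0,\qquad s\ne t. \tag{4}
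$$

With $c_s=m_s(x)$, each correction $\delta_sh_s^*$ has mean zero given $x$. Equation (3) then says that a respondent's corrected share has expectation $m_t(x)$ *whatever its true composition*, so selection on $R_t$ cannot bias it. Equation (4) ensures that any other mean-zero corrections with this property lead to the same value. We can therefore search for the corrections directly, without estimating the response probabilities.

**Theorem 1.** *(i) Under Assumption 1 of order $k$, the law of the observed record determines $E\{p(R)\mid x\}$ for every polynomial $p$ of degree at most $k-1$. In particular, order 2 identifies every $m_t(x)$, and hence every $E(y_t)$. Order $T$ identifies the law of $(x,R)$.*

*(ii) The law of $(x,R)$ is also identified if $\delta_1,\ldots,\delta_T$ are independent given $(x,R)$, with arbitrary positive probabilities $\pi_t(x,R)$.*

Part (ii) is a simple consequence of deduction by subtraction. We record it because Theorem 6 shows that it has no statistically feasible counterpart when $T$ is large.

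## 3 Estimation and Inference

### 3.1 Response depending on size and share

We first show that the full model of Assumption 1 admits root-$n$ estimation. Condition on the sampled sizes $x_i$ and on weights $a_i\ge0$ with $\sum_i a_i=1$. For estimating totals, $a_i$ is proportional to the design weight times $x_i$. Suppose that the design is noninformative, so that the $(R_i,\delta_i)$ are independent and follow the superpopulation law given $x_i$. Put $\nu=1/\sum_i a_i^2$.

Call a product of two upper half-lines, open or closed, a quadrant. Let $\|f\|_V$ be the infimum of the total masses of the signed mixtures of quadrant indicators that equal $f(x,r)$. This is a version of the Hardy–Krause variation. It permits jumps and unbounded sizes.

**Assumption 2.** *The functions $1/\pi_s$, $\rho_{st}$, $1/\rho_{st}$ and $m_s$ have $\|\cdot\|_V\le M$, where $M\ge1$.*

Let $h=(h_1,\ldots,h_T)$ range over functions of $(x,r)$ with norms at most $2M^3$, where $h_t$ depends only on $x$. Let $g=(g_1,\ldots,g_T)$ range over functions with norms at most $M$, where $g_s$ depends only on $x$ for $s\ne t$. Write $h_{is}=h_s(x_i,R_{is})$ and $g_{is}=g_s(x_i,R_{is})$, and define the observable quantity
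$$
G(h,g)=\sum_i a_i\Big\{\delta_{it}g_{it}(R_{it}-h_{it})+\sum_{s\ne t}\delta_{is}h_{is}(\delta_{it}g_{it}-g_{is})\Big\}.
$$
As in minimax moment estimation (Dikkala et al., 2020), let $\widehat h$ minimize $\sup_g|G(h,g)|$ to within $\nu^{-1/2}$.

**Theorem 2.** *Under Assumptions 1 and 2, for a universal constant $C$,*
$$
E\Big|\sum_i a_i\widehat h_t(x_i)-\sum_i a_iR_{it}\Big|\le CM^4\,T\,\nu^{-1/2}.
$$

### 3.2 A rate-optimal estimator within an imputation class

We now work within one imputation class, where response does not otherwise vary with size. Here the superpopulation can be dropped, and the dependence on $T$ can be made optimal.

Let $(x_i,R_i)$, $i=1,\ldots,N$, be an arbitrary fixed population, and put $a_i=x_i/\sum_jx_j$. The target is the vector of population shares $\mu=\sum_i a_iR_i$. The sampling indicators $I_i$ are independent with $P(I_i=1)=1/w_i$, so certainty units have $w_i=1$. Other designs are covered after Theorem 3. Define
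$$
W_i=I_iw_ia_i,\qquad \nu=\Big(\sum_iw_ia_i^2\Big)^{-1},\qquad q_t=\mu_t+\nu\sum_iw_ia_i^2R_{it}.
$$
Note that $\sum_tq_t=2$. With equal sizes and equal inclusion probabilities, $\nu$ is the expected sample size and $q_t=2\mu_t$.

**Assumption 3.** *The vectors $\delta_i$ are independent across units and independent of the sampling, with*
$$
P(\delta_{it}=1)=\pi_t(R_{it}),\qquad P(\delta_{is}=\delta_{it}=1)=\rho_{st}\,\pi_s(R_{is})\,\pi_t(R_{it})\quad(s\ne t).
$$
*Each $\pi_t:[0,1]\to[\epsilon,1]$ is $L$-Lipschitz, and $\rho_{st}\ge\epsilon>0$.*

Fix $t$ and put $B=(1+L)/\epsilon^3$. We use cross-fitting (Chernozhukov et al., 2018). Assign the units to folds $U_1,U_2$ by independent fair coins, and write $\widehat P_kf=2\sum_{i\in U_k}W_if_i$. Ratios $0/0$ are zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. For $i\in U_k$, define the step functions
$$
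\Phi_{is}(r)=1(R_{is}>r),\qquad \widehat S_s=\frac{\widehat P_k(\delta_s\Phi_s)}{\widehat P_k\delta_s},\qquad \widehat X_{is}=\delta_{is}(\Phi_{is}-\widehat S_s).
$$
For functions $b=(b_s)_{s\ne t}$ with $|b_s|\le B$, the corrected share of a respondent to detail $t$ is
$$
Z_i(b)=R_{it}+\sum_{s\ne t}\langle b_s,\widehat X_{is}\rangle .
$$
Each correction is a Lipschitz function of a reported share, centered at its mean among the units that reported it. The estimator has two steps.

1. Choose corrections that remove the dependence of $Z$ on $R_t$ among respondents. With $\widehat C_k(b)=\widehat P_k\{\widehat X_tZ(b)\}$, let $\widehat b^k$ minimize $\|\widehat C_{3-k}(b)\|$ subject to $|b_s|\le B$. Since the $\widehat X_{is}$ are step functions, this is a finite least squares problem with box constraints. Take the solution of smallest norm.

2. Average the corrected shares of the respondents. For a positive weight function $v$, put
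$$
\widehat\mu_{t,k}(v)=\frac{\widehat P_k\{\delta_tv(R_t)Z(\widehat b^k)\}}{\widehat P_k\{\delta_tv(R_t)\}},\qquad \widehat\mu_t(v)=\sum_{k=1}^2\omega_k\,\widehat\mu_{t,k}(v),
$$
where $\omega_k=\sum_{i\in U_k}W_i/\sum_iW_i$. The estimator $\widehat\mu_t$ is $\widehat\mu_t(1)$ truncated to $[0,1]$.

**Theorem 3.** *Under Assumption 3, there is a constant $C$ depending only on $(\epsilon,L)$ such that, for every finite population and every $t$,*
$$
E|\widehat\mu_t-\mu_t|\le C\bigg\{\Big(\frac{1+Tq_t}{\nu}\Big)^{1/2}+\frac T\nu\bigg\}. \tag{5}
$$
*Consequently, $E\|\widehat\mu-\mu\|_1\le CT/\sqrt\nu$ whenever $T^2\le\nu$.*

In that range, a detail of average size, with $q_t$ of order $1/T$, is estimated with error $O(\nu^{-1/2})$ and a constant free of $T$.

The proof uses only that $a_i\ge0$ and $\sum_ia_i=1$. For an arbitrary design, we may thus condition on the sample, absorb the design weights into the $a_i$, and set $w_i=1$. Then $\mu$ is the vector of shares that full response would have produced. In this form the estimate can be released as an additive completed file.

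**Corollary 1.** *Let $w_i\equiv1$. Among all ways of filling the blanks with nonnegative values that add to each unit's total, choose one whose weighted shares $\mu^\dagger$ minimize $\|\mu^\dagger-\widehat\mu\|_1$. This is a linear program, and under Assumption 3,*
$$
E\|\mu^\dagger-\mu\|_1\le C\min(1,T/\sqrt\nu).
$$

The method also combines with NNRI. Match the units that never returned the detail section, by size, to units that did. Take $a_i$ proportional to $x_i$ times the resulting donor weight of Gao et al. (2022), which is the design weight times their $1+\kappa_i$. If Assumption 3 holds among the returned sections, Theorem 3 bounds the distance to the NNRI estimate that would be obtained without item blanks. When there are no such blanks, the two estimates coincide.

### 3.3 Variance estimation and confidence intervals

The variance of the linearized estimator involves $\pi_t$, which need not be identified. We therefore take a union of intervals over all admissible response curves, as in sensitivity analysis (Zhao, Small and Bhattacharya, 2019). Such unions ordinarily do not shrink to a point. This one does, because Step 1 makes $\widehat\mu_t(v)$ nearly free of $v$.

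We treat $\sum_jx_j$ as known. Let $\mathcal V$ be the set of reciprocals of $L$-Lipschitz functions from $[0,1]$ to $[\epsilon,1]$. For $v\in\mathcal V$ and $i\in U_k$, define
$$
\tilde v_i=\frac{\delta_{it}v(R_{it})}{\widehat P_k\{\delta_tv(R_t)\}},\qquad \widehat\rho_s=\frac{\widehat P_k(\delta_s\tilde v)}{\widehat P_k\delta_s},\qquad \widehat f_i=\tilde v_i(R_{it}-\widehat\mu_t)+\sum_{s\ne t}(\tilde v_i-\widehat\rho_s)\langle\widehat b^k_s,\widehat X_{is}\rangle,
$$
$$
\widehat V_k(v)=\sum_{i\in U_k}W_i^2\big\{\widehat f_i^{\,2}-w_i^{-1}\tilde v_i(R_{it}-\widehat\mu_t)^2\big\}. \tag{6}
$$
The second term in (6) is the finite population correction. Fix any $\gamma>0$, and let $z$ be the upper $\alpha/4$ quantile of the standard normal law. Let $\mathcal I_t$ be the smallest interval containing all the points
$$
\widehat\mu_t(v)\pm\Big[z\sum_{k=1}^2\{\widehat V_k(v)\}_+^{1/2}+\gamma\Big(\sum_iW_i^2\Big)^{1/2}\Big],\qquad v\in\mathcal V.
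$$

**Theorem 4.** *Consider any sequence of finite populations and response mechanisms satisfying Assumption 3 with fixed $(\epsilon,L)$, such that $T/\nu\to0$ and $\nu\max_i(w_ia_i)^2\to0$. Then $\liminf P(\mu_t\in\mathcal I_t)\ge1-\alpha$, and the length of $\mathcal I_t$ is $O_p[\{(1+Tq_t)/\nu\}^{1/2}]$.*

## 4 Lower Bounds

Take a census of $n$ units of equal size, so that $\nu=n$. Throughout this section, $\epsilon\le2/5$ and $L\ge1$.

**Theorem 5.** *There is a universal constant $c>0$ such that, for all $n\ge1$ and $T\ge2$,*
$$
\inf_{\tilde\mu}\ \sup\ E\|\tilde\mu-\mu\|_1\ \ge\ c\min(1,T/\sqrt n).
$$
*The infimum is over all estimators. The supremum is over finite populations and mechanisms satisfying Assumption 3, and may be restricted to mutually independent response indicators.*

Together with Corollary 1, this determines the minimax rate for all $n$ and $T$. When the $\pi_t$ are constant, respondent means have $\ell_1$ error $O(\sqrt{T/n})$ for $T\le n$. Self-censoring therefore costs a factor of order $T$ in sample size.

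The last theorem shows two limits on how far Theorem 3 can be extended. Write $d_{\rm TV}$ for total variation distance, and $Q_1,Q_2$ for the laws of $n$ independent observed records under two superpopulation models. In both parts, the response indicators are mutually independent given $R$.

**Theorem 6.** *(i) Let $n\ge2$, $d=\lceil\log_2n\rceil$ and $T\ge d+1$. There are two models satisfying Assumption 3 with $d_{\rm TV}(Q_1,Q_2)\le1/4$ for which the laws of $R_1$ are at total variation distance $1/(4d)$, and the curves $\pi_1$ differ by at least $1/(4d)$ throughout the support of $R_1$.*

*(ii) There are two models in which the response probability of each detail $t$ lies in $\{1/4,1/2\}$ and depends only on $1(R_t>0)$ and $1(R_1>1/2)$, such that $E(R_1)$ equals $4/9$ in one and $5/9$ in the other, and*
$$
d_{\rm TV}(Q_1,Q_2)\le2n\,e^{-(T-1)/18}.
$$

By part (i), when $T=d+1$ the response curves cannot be estimated uniformly faster than $1/\log n$, while the shares are estimated at rate $(\log n)/\sqrt n$. Theorem 3 therefore cannot be obtained from the usual requirement that response probabilities be estimated at rate $n^{-1/4}$.

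The models in part (ii) are identified by Theorem 1(ii), yet exponentially many records are needed to tell them apart. Step functions of a detail's own share are covered by Theorem 2, so the difficulty comes from the dependence on one other detail.

## 5 Concluding remarks

When details add to a known total, partial reports allow correction for nonresponse that depends on the missing values themselves. Discarding them before imputation gives up this protection. The correction applies to totals. Theorem 6(i) shows that no imputation method can recover the distribution of a detail in total variation with comparable uniform accuracy.

Several limitations remain. First, reported details are taken to be correct, and the omission of an entire section must be ignorable. Second, the sharp rate is proved within imputation classes, and we do not claim that the dependence on $T$ in Theorem 2 is optimal. Third, the procedures require the bounds $M$ or $(\epsilon,L)$, and the intervals are conservative. Finally, the results are theoretical. Efficiency constants and performance on survey data have yet to be studied.

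---

# Supporting Information

## S.1 Proof of Lemma 1 and Theorem 1

By (1), $P(\delta_s=1\mid x,R,\delta_t=1)=\rho_{st}\pi_s$. The left side of (3) is thus $R_t+\sum_{s\ne t}(R_s-c_s)$. This equals $c_t$ because both $R$ and $c$ sum to one. The left side of (4) is $\rho_{st}\pi_s-\rho_{st}\pi_s=0$. This proves Lemma 1.

For Theorem 1(i), let $(P,\pi,\rho)$ and $(P',\pi',\rho')$ give the same law of the observed record. They have the same law of $x$, and we argue conditionally on $x$. Put $g_t=\pi_t/\pi'_t$, a positive function of $R_t$, and $g_A=\prod_{t\in A}g_t$. The two laws of $R_A$ agree on the event that all details in $A$ are reported. Hence
$$
dP'_A=\lambda_A\,g_A\,dP_A\qquad(|A|\le k),
$$
where $\lambda_A=\rho_A/\rho'_A$ and $\lambda_\emptyset=1$. Singletons give $E(g_t)=1$.

For $|A|\le k-1$ and $t\notin A$, integrating out $R_t$ gives $\lambda_{A\cup\{t\}}E(g_t\mid R_A)=\lambda_A$. Taking expectations shows that $\lambda_{A\cup\{t\}}=\lambda_A$. So every $\lambda_A$ equals one, and
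$$
E(g_t\mid R_A)=1\qquad(|A|\le k-1,\ t\notin A). \tag{S.1}
$$

Let $p$ be a monomial of degree at most $k-1$ whose variables are those in $A$. Then $E'(p)=E(p\,g_A)$. Take $t\in A'\subseteq A$ and substitute $R_t=1-\sum_{s\ne t}R_s$ in $p$. Each resulting monomial has degree at most $k-1$, omits $R_t$, and contains every variable in $A\setminus\{t\}$. Its product with $g_{A'\setminus\{t\}}$ is therefore an integrable function of at most $k-1$ coordinates other than $R_t$. By (S.1),
$$
E(p\,g_{A'})=E(p\,g_{A'\setminus\{t\}}).
$$
Removing the factors one at a time gives $E'(p)=E(p)$.

If $k=T$, apply (S.1) with $A=\{1,\ldots,T\}\setminus\{t\}$. Since $R_A$ determines $R_t$, we obtain $g_t=1$ almost surely for every $t$, and hence $P'=P$.

For part (ii), let $F_0$ be the sub-probability law of $(x,R)$ on complete records, and let $F_t$ be that on records with only detail $t$ blank. Both are determined by the observed law, the second by subtraction. Conditional independence gives $dF_t/dF_0=(1-\pi_t)/\pi_t$. Therefore $dP=\prod_t(1+dF_t/dF_0)\,dF_0$. ∎

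## S.2 Proof of Theorem 2

A product of quadrant indicators is a quadrant indicator, so $\|\cdot\|_V$ is submultiplicative. Also $\|r\|_V\le1$. Hence $h^*$, given by (2) with $c_s=m_s$ and by $h^*_t=m_t$, is admissible. So is $g^*$, given by $g^*_t=1/\pi_t$ and $g_s^*=\rho_{st}$.

By (3) and $E(\delta_sh_s^*\mid x)=0$, we have $EG(h^*,g)=0$ for every $g$. By (4), we have $EG(h,g^*)=\sum_ia_i(m_t-h_t)(x_i)$ for every $h$. With $\Delta=\sup_{h,g}|G(h,g)-EG(h,g)|$, it follows that
$$
\Big|\sum_ia_i(m_t-\widehat h_t)(x_i)\Big|\le|G(\widehat h,g^*)|+\Delta\le\sup_g|G(h^*,g)|+\nu^{-1/2}+\Delta\le2\Delta+\nu^{-1/2}.
$$

Expanding the products writes $G$ as a sum of $2T$ terms. Each is a signed mixture, of total mass at most $CM^4$, of sums
$$
\sum_ia_i\,\tau_i\,1\{(x_i,R_{is},R_{it})\in O\},
$$
where $\tau_i$ is one of $\delta_{is}$, $\delta_{it}$ and $\delta_{is}\delta_{it}$, and $O$ is an upper orthant of $\mathbb R^3$.

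Orthants form a VC class, so their $L^2$ covering numbers are polynomial, uniformly over probability measures. Apply this to the measure with masses $\nu a_i^2$. Symmetrization and Dudley's inequality then bound the expected supremum over $O$ of each centered sum by $C\nu^{-1/2}$ (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). Thus $E\Delta\le CM^4T\nu^{-1/2}$.

Finally, independence gives $E|\sum_ia_i\{R_{it}-m_t(x_i)\}|\le\nu^{-1/2}$. ∎

## S.3 Proof of Theorem 3 and Corollary 1

Here and in Section S.4, $C$ depends only on $(\epsilon,L)$. We may assume $T\le\nu$, since otherwise (5) is trivial. Write $Pf=\sum_ia_iEf_i$. If $f_i$ is a Hilbert-space-valued function of $(R_i,\delta_i)$, independence across units gives
$$
E\|(\widehat P_k-P)f\|^2\le2\sum_iw_ia_i^2E\|f_i\|^2. \tag{S.2}
$$
Let $\mathcal E$ be the event that $\widehat P_k\delta_s\ge\epsilon/2$ for all $s$ and $k$. Since $P\delta_s\ge\epsilon$, Chebyshev's inequality shows that $\mathcal E^c$ has probability at most $CT/\nu$.

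**Step 1: moment bounds.** Put
$$
S_s=\frac{P(\delta_s\Phi_s)}{P\delta_s},\qquad X_{is}=\delta_{is}(\Phi_{is}-S_s),\qquad e_{is}=R_{is}+\mu_s/\epsilon .
$$
Then $PX_s=0$, $|X_{is}|\le1$ and $\int S_s\le\mu_s/\epsilon$. Hence
$$
\|X_{is}\|^2\le\int|X_{is}|\le e_{is},\qquad \sum_se_{is}\le C,\qquad \sum_i(a_i+\nu w_ia_i^2)\,e_{is}\le Cq_s. \tag{S.3}
$$
The middle bound is free of $T$ because the shares sum to one.

In fold $k$, put $D_s=\widehat S_s-S_s$. On $\mathcal E$ we have $D_s=\widehat P_kX_s/\widehat P_k\delta_s$, $\widehat X_{is}=X_{is}-\delta_{is}D_s$ and $\widehat P_k\widehat X_s=0$. By (S.2) and (S.3),
$$
E(\|D_s\|^21_{\mathcal E})\le Cq_s/\nu,\qquad E(\widehat P_k\|X_s\|)^2\le Cq_s. \tag{S.4}
$$

**Step 2: the criterion is uniformly accurate.** Define the operators $\widehat K^k_s=\widehat P_k(\widehat X_t\otimes\widehat X_s)$ and $K_s=P(X_t\otimes X_s)$, where $(f\otimes g)b=f\langle g,b\rangle$. Set $b_t\equiv1$. Since $\widehat P_k\widehat X_t=PX_t=0$,
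$$
\widehat C_k(b)=\sum_{s=1}^T\widehat K^k_sb_s,\qquad C_0(b):=P\Big[X_t\Big\{R_t+\sum_{s\ne t}\langle b_s,X_s\rangle\Big\}\Big]=\sum_{s=1}^TK_sb_s .
$$
Let $\Delta=\sum_{k,s}\|\widehat K^k_s-K_s\|_{\rm HS}$, where HS denotes the Hilbert–Schmidt norm. On $\mathcal E$,
$$
\widehat K^k_s-K_s=(\widehat P_k-P)(X_t\otimes X_s)-D_t\otimes\widehat P_k(\delta_tX_s)-\widehat P_k(\delta_s\widehat X_t)\otimes D_s .
$$
By (S.2), (S.3) and the Cauchy–Schwarz inequality, the expected norms of the first terms sum over $s$ to at most
$$
\sum_s\Big(2\sum_iw_ia_i^2e_{it}e_{is}\Big)^{1/2}\le\Big(2T\sum_iw_ia_i^2e_{it}\sum_se_{is}\Big)^{1/2}\le C(Tq_t/\nu)^{1/2}.
$$
For the other two terms, we have $\|\widehat P_k(\delta_tX_s)\|\le\widehat P_k\|X_s\|$ and $\|\widehat P_k(\delta_s\widehat X_t)\|\le2\widehat P_k\|X_t\|$. By (S.4), each has expected norm at most $C(q_tq_s/\nu)^{1/2}$ on $\mathcal E$. Since $\sum_sq_s^{1/2}\le(2T)^{1/2}$,
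$$
E(\Delta1_{\mathcal E})\le C(Tq_t/\nu)^{1/2}. \tag{S.5}
$$

**Step 3: the estimate is insensitive to the weights.** Take $h_s^*$ from (2) with $c=\mu$, and let $b_s^*$ be its derivative, which exists almost everywhere. Then $|b_s^*|\le\epsilon^{-2}+L\epsilon^{-3}\le B$. Moreover,
$$
P(\delta_sh_s^*)=\sum_ia_i(R_{is}-\mu_s)/\rho_{st}=0,
$$
so $\langle b^*_s,X_{is}\rangle=\delta_{is}h^*_s(R_{is})$. Lemma 1 applies to each fixed unit, and (3) gives $C_0(b^*)=\mu_tPX_t=0$. By the definition of $\widehat b^k$,
$$
\|\widehat C_k(\widehat b^k)\|\le\|\widehat C_{3-k}(\widehat b^k)\|+B\Delta\le\|\widehat C_{3-k}(b^*)\|+B\Delta\le2B\Delta .
$$

Every $v\in\mathcal V$ satisfies $v\ge1$ and $|v'|\le B$. The quantity $\langle v',\widehat X_{it}\rangle$ is $\delta_{it}$ times the deviation of $v(R_{it})$ from its respondent mean in the fold. Therefore, on $\mathcal E$,
$$
\widehat\mu_{t,k}(v)-\widehat\mu_{t,k}(1)=\frac{\langle v',\widehat C_k(\widehat b^k)\rangle}{\widehat P_k\{\delta_tv(R_t)\}},\qquad\text{so}\qquad \sup_{v\in\mathcal V}|\widehat\mu_t(v)-\widehat\mu_t(1)|\le C\Delta. \tag{S.6}
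$$

**Step 4: the true weights give an accurate estimate.** Let $u=1/\pi_t\in\mathcal V$ and $\xi_{is}=\delta_{is}\{\delta_{it}u(R_{it})-\rho_{st}\}$. Since $\rho_{st}\pi_s(R_{is})$ is a conditional probability, $\rho_{st}\le1/\epsilon$, and so $|\xi_{is}|\le1/\epsilon$. By (4), $E\xi_{is}=0$ for every $i$. For $i\in U_k$, put
$$
f_i=\delta_{it}u(R_{it})(R_{it}-\mu_t)+\sum_{s\ne t}\xi_{is}\langle\widehat b^k_s,X_{is}\rangle .
$$
By (S.3), $|f_i|\le C$.

Let $\mathcal F_k$ be generated by all the coins and by the data of the other fold. Then $\widehat b^k$ is $\mathcal F_k$-measurable, and $E(f_i\mid\mathcal F_k)=R_{it}-\mu_t$ for $i\in U_k$. Define
$$
J_k=\sum_{i\in U_k}\{W_if_i-a_i(R_{it}-\mu_t)\},\qquad H_k=\sum_{i\in U_k}a_i(R_{it}-\mu_t).
$$
Given $\mathcal F_k$, the summands of $J_k$ are independent and centered, so $EJ_k^2\le C/\nu$. Also $H_1+H_2=0$, $EH_k=0$ and $EH_k^2\le1/\nu$.

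Because $\widehat P_k\widehat X_s=0$, we have $\widehat P_k(\delta_tu\widehat X_s)=\widehat P_k\{\xi_s(X_s-D_s)\}$. Hence, on $\mathcal E$,
$$
\widehat P_k(\delta_tu)\,\{\widehat\mu_{t,k}(u)-\mu_t\}=2J_k+2H_k-\sum_{s\ne t}(\widehat P_k\xi_s)\langle\widehat b^k_s,D_s\rangle. \tag{S.7}
$$
By (S.2) and (S.4), the last sum has expected absolute value at most $C\sum_sq_s^{1/2}/\nu\le CT^{1/2}/\nu$ on $\mathcal E$. Since $\widehat P_k(\delta_tu)\ge\epsilon/2$ on $\mathcal E$ and $T\le\nu$,
$$
E\{|\widehat\mu_t(u)-\mu_t|\,1_{\mathcal E}\}\le C\nu^{-1/2}.
$$

Combining this with (S.5), (S.6) and the bound $|\widehat\mu_t-\mu_t|\le1$ on $\mathcal E^c$ proves (5). For the $\ell_1$ bound, use $\sum_t(1+Tq_t)^{1/2}\le\sqrt3\,T$, together with $T^2/\nu\le T/\sqrt\nu$ when $T^2\le\nu$.

In Corollary 1, the true values are one of the admissible completions. Hence $\|\mu^\dagger-\mu\|_1\le2\|\widehat\mu-\mu\|_1$. Also $\|\mu^\dagger-\mu\|_1\le2$, which covers the case $T^2>\nu$. ∎

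## S.4 Proof of Theorem 4

The event $\mathcal E$ has probability tending to one. By (S.2), $\omega_k\to1/2$ and $\widehat P_k(\delta_tu)\to1$ in probability. Since $H_1+H_2=0$ and $T^{1/2}/\nu=o(\nu^{-1/2})$, equation (S.7) gives
$$
\widehat\mu_t(u)-\mu_t=J_1+J_2+o_p(\nu^{-1/2}). \tag{S.8}
$$
Let
$$
V_k=\operatorname{var}(J_k\mid\mathcal F_k)=\sum_{i\in U_k}a_i^2\{w_iE(f_i^2\mid\mathcal F_k)-(R_{it}-\mu_t)^2\}.
$$
We claim that
$$
\limsup P\big(|J_k|>zV_k^{1/2}+\gamma\nu^{-1/2}/4\big)\le\alpha/2. \tag{S.9}
$$
Condition on $\mathcal F_k$. If $V_k\le\alpha\gamma^2/(32\nu)$, Chebyshev's inequality bounds the probability by $\alpha/2$. Otherwise, the summands of $J_k$ are bounded by $C\max_iw_ia_i$, which is uniformly $o(V_k^{1/2})$. The Berry–Esseen inequality then bounds the probability by $\alpha/2+o(1)$. This proves (S.9).

Next we show that $\widehat V_k(u)=V_k+o_p(\nu^{-1})$. First,
$$
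\sum_iw_i^3a_i^4\le\nu^{-1}\max_i(w_ia_i)^2=o(\nu^{-2}).
$$
It follows that $\nu\sum_iW_i^2\to1$ in probability. It also follows that
$$
\sum_{i\in U_k}W_i^2\{f_i^2-w_i^{-1}\delta_{it}u(R_{it})(R_{it}-\mu_t)^2\}=V_k+o_p(\nu^{-1}),
$$
because the left side has conditional mean $V_k$ and conditional variance $o(\nu^{-2})$.

It remains to control the estimated quantities at $v=u$. Theorem 3 gives $\widehat\mu_t-\mu_t=o_p(1)$, and (S.4) gives $\sum_s\|D_s\|=O_p(\sqrt{T/\nu})$. Furthermore,
$$
\widehat P_k(\delta_tu)\,\widehat\rho_s-\rho_{st}=\frac{\widehat P_k\xi_s}{\widehat P_k\delta_s},\qquad E\sum_{s\ne t}(\widehat P_k\xi_s)^2\le CT/\nu,
$$
so $\max_{s\ne t}|\widehat\rho_s-\rho_{st}|=o_p(1)$. With (S.3), these facts give $\max_i|\widehat f_i-f_i|=o_p(1)$ and $\max_i|\tilde u_i-\delta_{it}u(R_{it})|=o_p(1)$. Hence $\widehat V_k(u)=V_k+o_p(\nu^{-1})$.

By (S.8), (S.9) and a union bound over the two folds, the interval at $v=u$ covers $\mu_t$ with limiting probability at least $1-\alpha$. That interval is contained in $\mathcal I_t$.

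For the length, on $\mathcal E$ we have $\tilde v_i\le C$, $\widehat\rho_s\le C$ and $|\widehat f_i|\le C(1+\sum_s\|D_s\|)$, uniformly in $v$ and $i$. All the half-widths are thus uniformly $O_p(\nu^{-1/2})$. By (S.5) and (S.6), the centers vary by $O_p\{(Tq_t/\nu)^{1/2}\}$. ∎

## S.5 Proof of Theorem 5

The supremum of the risk over finite populations is at least its average over populations drawn at random.

First let each $R_i$ independently equal the first or the second unit vector with probability $1/2$, and let all $\pi_t\equiv1/2$ with independent indicators. The number $K$ of records with both of the first two details blank is Binomial$(n,1/4)$. Given the data, their values of $R_{i1}$ are independent fair coins. The conditional risk for $\mu_1$ is thus at least $c\sqrt K/n$. Since $E\sqrt K\ge EK/\sqrt n$, the minimax risk is at least $c/\sqrt n$.

Next we use Assouad's method, in a form similar to the locally private multinomial bound of Duchi, Jordan and Wainwright (2018). Let $d$ be the largest even integer not exceeding $\min(T,3\sqrt n)$, and put $\eta=d/(12\sqrt n)\le1/4$. Details beyond the first $d$ are zero and always reported.

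For $\sigma\in\{-1,1\}^d$ with $\sigma_{2j}=-\sigma_{2j-1}$, let $R$ be the $t$th unit vector with probability $\theta_t=(1+\eta\sigma_t)/d$. Let the indicators be independent, with $\pi_t$ linear and
$$
\pi_t(0)=\frac12,\qquad \pi_t(1)=\frac1{2(1+\eta\sigma_t)}\in[2/5,\,2/3].
$$
A record in which the nonzero detail is reported has probability free of $\sigma$, because $\theta_t\pi_t(1)=1/(2d)$. A record with blank set $A$ and only zeros reported has probability
$$
\frac{2^{1-d}}d\sum_{t\in A}\Big(\frac12+\eta\sigma_t\Big)\ \ge\ \frac{2^{1-d}|A|}{4d}.
$$
Flipping the signs of one pair changes this probability only for the $2^{d-1}$ sets that contain exactly one member of the pair, and then by $2^{2-d}\eta/d$. The chi-squared divergence for one record is therefore at most
$$
\frac{16\eta^2}d\,E\bigg\{\frac1{1+\text{Binomial}(d-2,1/2)}\bigg\}\le\frac{32\eta^2}{d(d-1)}\le\frac{64\eta^2}{d^2}=\frac4{9n}.
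$$
The Kullback–Leibler divergence for $n$ records is then at most $4/9$. By Pinsker's inequality, the total variation distance is below $1/2$.

Each flip moves $\theta$ by $4\eta/d$ in $\ell_1$ norm. Assouad's lemma bounds the risk for $\theta$, averaged over $\sigma$, from below by
$$
\frac d2\cdot\frac{2\eta}d\cdot\frac12=\frac d{24\sqrt n}.
$$
The realized population satisfies $E\|\mu-\theta\|_1\le\sqrt{d/n}$. If $d\ge48^2$, the risk for $\mu$ is thus at least $d/(48\sqrt n)$. If $d<48^2$, the first bound already has order $d/\sqrt n$. Since $d\ge\min(T,3\sqrt n)/2$, the theorem follows. ∎

## S.6 Proof of Theorem 6

Both constructions have $x=1$ and use binary variables $\beta_1,\ldots,\beta_d$, with
$$
R_{s+1}=\beta_s/d\quad(s\le d),\qquad R_1=1-d^{-1}\sum_s\beta_s .
$$
Any further details are zero.

**(i)** Put $\eta=1/(4d)$. Let $\chi$ be the piecewise linear function with $\chi(1-j/d)=(-1)^j$, so that $\chi(R_1)=(-1)^{\sum_s\beta_s}$. In the two models, give $\beta$ the densities $1\pm\eta\chi(R_1)$ with respect to the uniform law, and set
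$$
\pi_1=\frac1{2(1\pm\eta\chi)},\qquad \pi_s=\frac12\quad(s>1).
$$
Then $\pi_1$ takes values in $[2/5,2/3]$ and has Lipschitz constant at most $4/9$. The two laws of $R_1$ are at total variation distance $\eta$. The two curves differ by $\eta/(1-\eta^2)\ge\eta$ at every support point.

On the event $\delta_1=1$, the sub-density of $\beta$ is $1/2$ in both models. On the event $\delta_1=0$, it is $1/2\pm\eta\chi(R_1)$, and summing over any one unreported $\beta_s$ removes the term in $\chi$. The observed laws thus differ only when $\delta_1=0$ and all of $\beta_1,\ldots,\beta_d$ are reported. Their total variation distance for one record is $\eta2^{-d}\le1/(4n)$, which gives $d_{\rm TV}(Q_1,Q_2)\le1/4$.

**(ii)** Put $d=T-1$. In model $j\in\{1,2\}$, draw $\theta\in\{1/3,2/3\}$ from the law $p_j$ with $p_j(1/3)=j/3$. Given $\theta$, let the $\beta_s$ be independent Bernoulli$(\theta)$ variables. Then $E(R_1)=(3+j)/9$.

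Consider first an auxiliary mechanism that uses $\theta$, with independent indicators given $(\theta,R)$. Detail 1 is reported with probability $1/\{6p_j(\theta)\}$. Every other detail is reported with probability $1/(6\theta)$ if it is positive, and $1/\{6(1-\theta)\}$ if it is zero. All these probabilities lie in $\{1/4,1/2\}$.

For either value of $\theta$, the other details are independently reported positive, reported zero, or left blank with probabilities $1/6$, $1/6$ and $2/3$. For either value of $\theta$ and in either model, that value occurs together with $\delta_1=1$ with probability $1/6$. The first fact shows that the two observed laws agree on $\delta_1=0$, and the second shows that they agree on $\delta_1=1$.

The actual mechanism replaces $\theta$ in the response probabilities by $\widehat\theta$, which equals $1/3$ if $R_1>1/2$ and $2/3$ otherwise. It has the required form. By Hoeffding's inequality, $P(\widehat\theta\ne\theta)\le e^{-d/18}$. Coupling each actual model with its auxiliary version gives $d_{\rm TV}(Q_1,Q_2)\le2ne^{-d/18}$. ∎
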